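\documentclass[leqno,12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RP}{\mathbb{R}_+}
\newcommand{\RPP}{\mathbb{R}_{++}}
\newcommand{\prox}{\operatorname{P}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\lo}{\underline{y}}
\newcommand{\Prob}{\mathcal{P}}

\title{The proximity operator of the total area in road design:\\
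fast evaluation and algebraic degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The earthwork of a road profile is the area between two linear splines.
For $n=2$ stations, Bauschke, Koch and Phan obtained its proximity operator
from a cubic equation. We treat every number of stations and every mesh.
The cubic becomes an irreducible equation of degree $3^{n-1}$ with full
symmetric Galois group, so a formula in radicals exists only for $n=2$.
Nevertheless, for every positive integer $d$, the operator can be evaluated
to $b$ bits with $n^{1+1/d}(C\log b)^d$ real operations, where $C$ is an
absolute constant. The general-purpose bound is of order $nb$, up to
logarithmic factors. For fixed $n\geq3$, the optimal order is $\log b$.
The signs of all coordinates are found exactly with $O(n)$ operations.
\end{abstract}

\section{Introduction}

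\subsection{The area problem}

Throughout, $n\geq2$,
\begin{equation}
\boxed{\;X=\RR^n,\qquad t_1<\cdots<t_n,\qquad a_i:=t_{i+1}-t_i,\qquad a_0:=a_n:=0.\;}
\end{equation}
A vector $x\in X$ describes a road profile, namely the linear spline
$l_{(t,x)}$ with value $x_i$ at the station $t_i$. If $w\in X$ describes the
ground, then the amount of cut and fill is $A(x-w)$, where $A$ is the norm
\begin{equation}\label{e:A}
\boxed{\;A(x):=\int_{t_1}^{t_n}|l_{(t,x)}(s)|\,ds
=\sum_{i=1}^{n-1}\frac{a_i}{2}f(x_i,x_{i+1}).\;}
\end{equation}
Here $f$ is the \emph{stadium norm} of \cite{BKP}:
\begin{equation}\label{e:f}
f(u,v)=\begin{cases}
|u|+|v|,&\text{if $uv\geq0$;}\\
(u^2+v^2)/(|u|+|v|),&\text{if $uv<0$.}
\end{cases}
\end{equation}
To use $A$ in a splitting method such as the Douglas--Rachford algorithm,
one needs its \emph{proximity operator}
\begin{equation}\label{e:prox}
\boxed{\;\prox_A(x):=\operatorname*{argmin}_{p\in X}
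\big(A(p)+\tfrac12\|p-x\|^2\big).\;}
\end{equation}
The projection of $x$ onto the dual unit ball of $A$ is $x-\prox_A(x)$.
For $\gamma>0$, the proximity operator of $\gamma A(\cdot-w)$ is
$x\mapsto w+\gamma\prox_A((x-w)/\gamma)$. It therefore suffices to study
\eqref{e:prox}.

Bauschke, Koch and Phan \cite[Theorem~5.3]{BKP} solved the case $n=2$ with
Cardano's formula. They saw no simple formula for the whole sum
\eqref{e:A}, and worked instead with its odd and even parts separately
\cite[Section~6.1]{BKP}. Related projectors for triangular meshes were later
found in \cite{KP}. Exact methods for total variation on a chain (see
\cite{KPR}) rely on piecewise linear couplings and do not cover \eqref{e:f}.
The best applicable bound we know comes from the interior point method of
Dong, Lee and Ye \cite[Theorem~1.3]{DLY} for convex programs of small
treewidth. It gives $b$ bits in expected time of order $nb$, up to logarithmic
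factors that depend on $n$ and on the data.

\subsection{Objective and outline of this paper}

We extend the result of \cite{BKP} from one segment to the whole road.
Set
\begin{equation}\label{e:rho}
\eta_i:=\tfrac12(a_{i-1}+a_i)\quad\text{and}\quad\rho_i:=|x_i|+\eta_i,
\end{equation}
let $p:=\prox_A(x)$, and let $b\geq2$ be an integer.
Theorems~\ref{t:sign} and~\ref{t:main} provide deterministic algorithms with
the following costs. All constants are absolute, and
$K:=\max\{\rho_i/|p_i|\mid p_i\neq0\}$, with $K:=1$ if $p=0$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Output & Number of operations\\ \hline
the exact signs of $p_1,\ldots,p_n$ & $O(n)$\\
$\tilde p$ with $\|\tilde p-p\|\leq2^{-b}\|\rho\|$ & $O(nb)$\\
the same & $n^{1+1/d}(C\log b)^d$, for every $d\geq1$\\
$\tilde p$ with $|\tilde p_i-p_i|\leq2^{-b}|p_i|$ for all $i$ & $O\big(n(\log K+\log b)\big)$
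\end{tabular}
\end{center}

In the other direction, Theorem~\ref{t:galois} shows that on an open set the
coordinates of $\prox_A$ have degree exactly $3^{n-1}$ and Galois group
$S_{3^{n-1}}$. This rules out the missing formula of \cite{BKP}, if
``formula'' means an expression in radicals. It also yields a lower bound of
order $\log b$ (Corollary~\ref{c:lower}).

Section~\ref{s:reduce} reduces \eqref{e:prox} to two problems on the
nonnegative orthant. Section~\ref{s:newton} analyzes a Newton iteration whose
rate is independent of $n$, $t$ and $x$. Section~\ref{s:shoot} constructs good
starting points for it. The algebraic results are in Section~\ref{s:galois},
and Section~\ref{s:end} concludes.

\subsection{Notation}

The sets of nonnegative and positive reals are $\RP$ and $\RPP$. We write
$u_+:=\max\{u,0\}$, $\supp y:=\{i\mid y_i\neq0\}$, and $\log:=\log_2$.
Inequalities and maxima of vectors are taken coordinatewise. We write $j\sim i$
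if $|i-j|=1$, and then $a_{ij}:=a_{\min\{i,j\}}$. Vectors may carry dummy
entries $y_0,y_{n+1}\geq0$, which have no effect because $a_0=a_n=0$.

An \emph{operation} is an exact addition, subtraction, multiplication,
division, square root or comparison of real numbers. Thus we count arithmetic
steps and not bit operations. For convex analysis we refer to \cite{BC}.

\section{Reduction to the nonnegative orthant}\label{s:reduce}

\subsection{Two independent problems}

The \emph{parallel sum} \cite{AD} of $u,v\in\RP$ is $u:v=uv/(u+v)$, with
$0:0=0$. It is continuous, and it is concave because it equals
$\min_{s\in[0,1]}\big((1-s)^2u+s^2v\big)$. Hence, for $c\in X$, the function
\begin{equation}
\Phi_c\colon\RP^n\to\RR\colon y\mapsto
\tfrac12\|y\|^2-\scal{c}{y}-\sum_{i=1}^{n-1}a_i\,(y_i:y_{i+1})
\end{equation}
is strongly convex with constant $1$. Denote its minimizer by $Y(c)$.

\begin{proposition}[decoupling]\label{p:dec}
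Let $x\in X$, $D:=\diag(1,-1,1,\ldots)$ and $c^\pm:=\pm Dx-\eta$.
Then $Y(c^+)$ and $Y(c^-)$ have disjoint supports, and
\begin{equation}\label{e:dec}
\prox_A(x)=D\big(Y(c^+)-Y(c^-)\big).
\end{equation}
\end{proposition}

\begin{proof}
For $u,v\geq0$ we have $f(u,-v)=u+v-2(u:v)$. Hence
$\Phi_{c^\pm}(y)=\frac12\|y\|^2\mp\scal{x}{Dy}+A(Dy)$.
Let $y,z\in\RP^n$ and $p:=D(y-z)$. The triangle inequality for $A$ and
$\scal{y}{z}\geq0$ give
\begin{equation}\label{e:dec2}
\Phi_{c^+}(y)+\Phi_{c^-}(z)\geq\tfrac12\|p\|^2-\scal{x}{p}+A(p).
\end{equation}
Equality holds if $y$ and $z$ have disjoint supports. Indeed, consider a pair
$\{i,i+1\}$. If $y$ or $z$ vanishes on it, then the triangle inequality for the
$i$th term of $A$ is trivially an equality. Otherwise $p_ip_{i+1}>0$, and
$f(p_i,p_{i+1})=f(p_i,0)+f(0,p_{i+1})$.

The right side of \eqref{e:dec2} is minimal at $p=\prox_A(x)$. So the positive
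and negative parts of $D\prox_A(x)$ form the unique minimizer of the left side.
\end{proof}

For $y\geq0$ with $y_i>0$, set
\begin{equation}
\sigma_{ij}=\sigma_{ij}(y):=\frac{y_j}{y_i+y_j}
\quad\text{and}\quad
N_i(y):=\sum_{j\sim i}a_{ij}\sigma_{ij}^2\in[0,2\eta_i].
\end{equation}
Then $\partial_i\Phi_c(y)=y_i-c_i-N_i(y)$. In particular, $Y=Y(c)$ satisfies
\begin{equation}\label{e:stat}
Y_i=c_i+N_i(Y)\quad\text{whenever $Y_i>0$.}
\end{equation}

\subsection{The signs of the coordinates}

By Proposition~\ref{p:dec}, the signs of the coordinates of $\prox_A(x)$ are
determined by the supports of $Y(c^\pm)$. These have a closed form.

\begin{theorem}[sign pattern]\label{t:sign}
Let $c\in X$. Set $\lambda_1:=0$, $\lambda'_n:=0$, and recursively
\begin{equation}
\lambda_{i+1}:=\Bigg(1-\sqrt{\frac{(-c_i-a_{i-1}\lambda_i^2)_+}{a_i}}\Bigg)_+,
\qquad
\lambda'_{i-1}:=\Bigg(1-\sqrt{\frac{(-c_i-a_i\lambda_i'^2)_+}{a_{i-1}}}\Bigg)_+.
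\end{equation}
Then
\begin{equation}\label{e:sign}
Y_i(c)>0\quad\Leftrightarrow\quad c_i+a_{i-1}\lambda_i^2+a_i\lambda_i'^2>0.
\end{equation}
Consequently, $O(n)$ operations give the signs of all coordinates of $\prox_A(x)$.
\end{theorem}

\begin{proof}
Take the dummy entries to be $0$. Call $y\geq0$ \emph{admissible at $i$} if
$y_i=0$ or $c_i+N_i(y)>0$, and \emph{admissible} if this holds for all $i$.
These properties are invariant under positive scaling. By \eqref{e:stat},
$Y=Y(c)$ is admissible.

We claim that $\supp y\subseteq\supp Y$ for every admissible $y$. Suppose that
$J:=\supp y\smallsetminus\supp Y$ is nonempty. Let $z$ equal $y$ on $J$ and $0$
elsewhere. For $i\in J$ and $j\sim i$, the right derivative of
$(Y_i+\tau z_i):(Y_j+\tau z_j)$ at $\tau=0$ is
\[
\begin{cases}
y_i:y_j=y_i\sigma_{ij}(y)^2+y_j\sigma_{ji}(y)^2,&\text{if $j\in J$;}\\
y_i\geq y_i\sigma_{ij}(y)^2,&\text{if $Y_j>0$;}\\
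0=y_i\sigma_{ij}(y)^2,&\text{otherwise.}
\end{cases}
\]
Since $\scal{Y}{z}=0$, the derivative of $\Phi_c$ at $Y$ in the direction $z$
is at most $-\sum_{i\in J}y_i(c_i+N_i(y))<0$. This contradicts minimality and
proves the claim.

Next we show by induction that $\lambda_i$ is the supremum of
$\sigma_{i,i-1}$ over all $(y_1,\ldots,y_i)\geq0$ with $y_i>0$ that are
admissible at $1,\ldots,i-1$. This is clear for $i=1$. In passing to $i+1$, the
value $\sigma_{i+1,i}=0$ is always attainable. By scale invariance, a value
$s\in\left]0,1\right[$ is attainable if and only if
$c_i+a_{i-1}\lambda_i^2+a_i(1-s)^2>0$, that is, $s<\lambda_{i+1}$. This
completes the induction. The numbers $\lambda'_i$ have the mirror-image meaning.

After normalizing $y_i=1$, the entries to the left and to the right of $i$ can
be chosen independently. Thus an admissible vector with $y_i>0$ exists exactly
when the right side of \eqref{e:sign} holds.
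\end{proof}

\begin{remark}
In particular, \eqref{e:sign} decides whether $\prox_A(x)=0$, that is, whether
$x$ lies in the dual ball. This special case is a form of Favard's problem of
interpolation with a bounded second derivative \cite{Favard}, and we claim no
novelty for it.
\end{remark}

\section{Newton's method in reciprocal variables}\label{s:newton}

\subsection{Subsolutions}

Fix $c\in X$ and $\mu\in\RP^n$. For $y\geq0$ with $y_i>0$, define the residual
\begin{equation}
R_i(y):=c_i+N_i(y)+\frac{\mu_i}{y_i}-y_i.
\end{equation}
We shall often use the following monotonicity property:
\begin{equation}\label{e:mono}
\begin{gathered}
\text{as a function of $y_i$ and the two ratios $y_{i\pm1}/y_i$, the residual $R_i$}\\
\text{is strictly decreasing in $y_i$ and nondecreasing in the ratios.}
\end{gathered}
\end{equation}

\begin{definition}[subsolution]
A \emph{boundary problem} consists of a set $I\subseteq\{1,\ldots,n\}$ and
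prescribed values $y_j\geq0$ for $j\notin I$. A vector $y$ that has these values
and is positive on $I$ is a \emph{subsolution} if $R_i(y)\geq0$ for all
$i\in I$. It is a \emph{solution} if $R_i(y)=0$ for all $i\in I$.
\end{definition}

\begin{lemma}[comparison]\label{l:comp}
The maximum of two subsolutions is a subsolution. If $y^*$ is a solution, then
every subsolution $y$ satisfies $y\leq y^*$.
\end{lemma}

\begin{proof}
By \eqref{e:mono}, raising $y_{i\pm1}$ does not decrease $R_i$. This gives the
first assertion. Suppose that $\max_{i\in I}y_i/y_i^*>1$, with the maximum
attained at $i$. Then $y_i>y_i^*$ and $y_j/y_i\leq y_j^*/y_i^*$ for $j\sim i$.
Hence $R_i(y)<R_i(y^*)=0$, a contradiction.
\end{proof}

\subsection{A universal rate of convergence}

Given a subsolution $y$, set $k_i:=y_i+\mu_i/y_i$ and
$w_{ij}:=2a_{ij}\sigma_{ij}^2(1-\sigma_{ij})$. Define a matrix $M$ on $\RR^I$ by
\begin{equation}\label{e:M}
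(M\delta)_i:=\big(R_i(y)+k_i\big)\delta_i+\sum_{j\sim i}w_{ij}(\delta_i-\delta_j),
\qquad\text{where $\delta_j:=0$ for $j\notin I$.}
\end{equation}
This matrix is tridiagonal and strictly diagonally dominant, with positive
diagonal and nonpositive off-diagonal entries. Hence $M^{-1}$ has nonnegative
entries, and systems with matrix $M$ are solved with $O(|I|)$ operations.
The \emph{Newton step} is
\begin{equation}\label{e:step}
\boxed{\;\delta:=M^{-1}\big(R_i(y)\big)_{i\in I},\qquad
\hat y_i:=\frac{y_i}{1-\delta_i}\quad(i\in I).\;}
\end{equation}
Since $0\leq R_i(y)<(M\mathbf 1)_i$, we have $0\leq\delta_i<1$. So $\hat y$ is
well defined and $\hat y\geq y$.

The proof below shows that \eqref{e:step} is Newton's method for a convex system
in the variables $1/y_i$. Monotone convergence in such a situation is classical
\cite[Section~13.3]{OR}, and quantitative versions for positive polynomial
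systems appear in \cite{EKL}. What we need is a rate that involves no data at all.

\begin{theorem}[universal rate]\label{t:newton}
Suppose that a boundary problem has a solution $y^*$. Let $y$ be a subsolution
with $y\geq\theta y^*$, where $\theta\in\left]0,1\right]$. Then $\hat y$ is a
subsolution, and
\begin{equation}\label{e:rate}
\hat y\geq\tfrac12\theta(3-\theta^2)\,y^*.
\end{equation}
Consequently, if $k$ and $\ell$ are positive integers and $y\geq2^{-k}y^*$, then
$2k+\lceil\log\ell\rceil$ Newton steps produce a subsolution that is at least
$(1-2^{-\ell})y^*$.
\end{theorem}

\begin{proof}
Neighbours with prescribed value $0$ contribute nothing to $R_i$ or $M$, so we
omit them from all sums. We abbreviate $R_i:=R_i(y)$.

\emph{Step 1: $\hat y$ is a subsolution.}
In the variables $v_j:=1/y_j$, put
\[
F_i(v):=v_iR_i=c_iv_i+\sum_{j\sim i}a_{ij}\frac{v_i^3}{(v_i+v_j)^2}+\mu_iv_i^2-1.
\]
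The function $(u,s)\mapsto u^3/s^2$ is convex on $\RPP^2$, being the perspective
of $u^3$. Hence $F_i$ is convex. Direct differentiation and Euler's identity give
\[
v_j\partial_jF_i(v)=-v_iw_{ij}\quad(j\sim i),
\qquad
\scal{\nabla F_i(v)}{v}=v_i(R_i+k_i).
\]
Since $\hat v_j=v_j-v_j\delta_j$, convexity yields
$F_i(\hat v)\geq F_i(v)-v_i(M\delta)_i=0$.

\emph{Step 2: a lower bound for $\delta$.}
Set $r_j:=y_j/y_j^*\in[\theta,1]$ and $q_j:=r_j^{-2}-1$, so that $q_j=0$ for
$j\notin I$. Let $i\in I$, $j\sim i$ and $\sigma:=\sigma_{ij}(y)$. Then
\[
\sigma_{ij}(y^*)=\frac{\sigma r_i}{\sigma r_i+(1-\sigma)r_j}.
\]
By the convexity of $r\mapsto r^{-2}$,
\[
\sigma_{ij}(y^*)^2\leq\sigma^2r_i^2\big(\sigma r_i^{-2}+(1-\sigma)r_j^{-2}\big)
=\sigma^2-\sigma^2(1-\sigma)r_i^2(q_i-q_j).
\]
Moreover,
\[
\Big(\frac{\mu_i}{y_i}-y_i\Big)-\Big(\frac{\mu_i}{y_i^*}-y_i^*\Big)
\geq k_i(1-r_i)\geq\tfrac12k_i(1-r_i^2)=\tfrac12r_i^2k_iq_i.
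\]
Combining these estimates, we obtain
\[
R_i=R_i(y)-R_i(y^*)\geq\tfrac12r_i^2\Big(k_iq_i+\sum_{j\sim i}w_{ij}(q_i-q_j)\Big)
=\tfrac12r_i^2\big((Mq)_i-R_iq_i\big).
\]
Therefore $(Mq)_i\leq(3r_i^{-2}-1)R_i\leq(3\theta^{-2}-1)R_i$. Since
$M^{-1}\geq0$, it follows that $\delta\geq q/(3\theta^{-2}-1)$.

\emph{Step 3: conclusion.}
The function $\tau\mapsto\tau(3\theta^{-2}-\tau^2)$ increases on
$[0,\theta^{-1}]$. Hence
\[
\frac{y_i^*}{\hat y_i}=\frac{1-\delta_i}{r_i}
\leq\frac{r_i^{-1}(3\theta^{-2}-r_i^{-2})}{3\theta^{-2}-1}
\leq\frac{2}{\theta(3-\theta^2)},
\]
which is \eqref{e:rate}. The number $\hat\theta:=\theta(3-\theta^2)/2$ satisfies
$1-\hat\theta^2=(1-\theta^2)^2(1-\theta^2/4)\leq(1-\theta^2)^2$. After
$2k+\lceil\log\ell\rceil$ steps from $\theta=2^{-k}$, we thus have
$1-\theta\leq1-\theta^2\leq(1-4^{-k})^{4^k\ell}\leq2^{-\ell}$.
\end{proof}

\subsection{Regularization}

From here to the end of Section~\ref{s:shoot}, $c$ is one of the vectors $c^\pm$
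of Proposition~\ref{p:dec}. Since $0\leq N_i\leq2\eta_i$, we have
\begin{equation}\label{e:cN}
|c_i+N_i(y)|\leq\rho_i.
\end{equation}
For $\beta\in\left]0,\frac12\right]$, choose
\begin{equation}\label{e:mu}
\mu_i:=\beta^2\rho_i^2\quad\text{and}\quad\lo_i:=\tfrac12\beta^2\rho_i.
\end{equation}

\begin{lemma}[logarithmic barrier]\label{l:bar}
With the choice \eqref{e:mu}, the following hold.
\begin{enumerate}
\item[\rm(i)] Whatever the values of $y_{i\pm1}$, we have $R_i(y)>0$ if
$0<y_i\leq\lo_i$, and $R_i(y)<0$ if $y_i\geq2\rho_i$.
\item[\rm(ii)] Every boundary problem has a unique solution $y^*$, and
$\lo_i<y_i^*<2\rho_i$ on $I$. Setting $y_i=\lo_i$ on $I$ gives a subsolution
with $y\geq\frac14\beta^2y^*$.
\item[\rm(iii)] If $I=\{1,\ldots,n\}$, then $\|y^*-Y(c)\|\leq\beta\|\rho\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): This follows from \eqref{e:cN}.

(ii): The function $\Phi_c(y)-\sum_{i\in I}\mu_i\ln y_i$ of
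$(y_i)_{i\in I}\in\RPP^I$ has compact sublevel sets and partial derivatives
$-R_i$. Its minimizer is a solution. Now use Lemma~\ref{l:comp} and (i).

(iii): We have $\partial_i\Phi_c(y^*)=\mu_i/y_i^*$. Strong convexity and
$Y(c)\geq0$ give
$\|y^*-Y(c)\|^2\leq\scal{\nabla\Phi_c(y^*)}{y^*-Y(c)}\leq\sum_i\mu_i$.
\end{proof}

\section{Evaluating the proximity operator}\label{s:shoot}

Started at $\lo$, the bound of Theorem~\ref{t:newton} allows $O(b)$ steps to find
the order of magnitude of each coordinate, and then only $O(\log b)$ steps to
find its digits. We now accelerate the first phase. Use \eqref{e:mu} with
\begin{equation}\label{e:beta}
\beta:=2^{-b-2},\quad\text{and set}\quad\ve:=\beta/4.
\end{equation}
These data are computed once, with $O(n+\log b)$ operations. A subsolution is
\emph{accurate} if it is at least $1-\ve$ times the solution. For integers
$0\leq p<q\leq n+1$ and $u,v>0$, let $\Prob(p,q;u,v)$ be the boundary problem
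with $I=\{p+1,\ldots,q-1\}$, $y_p=u$ and $y_q=v$.

\subsection{A shooting test}

Solving the optimality conditions along a path one after another is a familiar
idea; see \cite[Section~1.2.2]{DLY}. We use a one-sided version of it.

\begin{lemma}[shooting]\label{l:shoot}
Let $1\leq r<q\leq n+1$, and let $y_{r-1},y_r,y_q>0$ be given. Call positive
numbers $y_{r+1},\ldots,y_{q-1}$ a \emph{continuation} if $R_i(y)\geq0$ for
$r\leq i<q$. With $O(q-r)$ operations, one can find a continuation or decide
that none exists.
\end{lemma}

\begin{proof}
For $i=r,\ldots,q-2$ in turn, compute
$\kappa_i:=y_i-\mu_i/y_i-c_i-a_{i-1}\sigma_{i,i-1}^2$, so that
$R_i=a_i\sigma_{i,i+1}^2-\kappa_i$.

\emph{Case 1: $\kappa_i\leq0$.} Set $y_j:=\lo_j$ for $i<j<q$ and report success.

\emph{Case 2: $\kappa_i\geq a_i$.} Report failure.

\emph{Case 3: $0<\kappa_i<a_i$.} Set
$y_{i+1}:=y_i\sqrt{\kappa_i}/(\sqrt{a_i}-\sqrt{\kappa_i})$, which makes $R_i=0$,
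and go on.

If the loop finishes, report success exactly when $R_{q-1}(y)\geq0$. By
Lemma~\ref{l:bar}(i), a successful run produces a continuation.

Conversely, let $y'$ be a continuation, with associated numbers $\kappa_i'$.
We claim that
\begin{equation}\label{e:inv}
y_i\leq y_i'\quad\text{and}\quad y_{i-1}/y_i\geq y_{i-1}'/y_i'
\end{equation}
at each index $i$ reached by the procedure. This is trivial for $i=r$. If it
holds for some $i\leq q-2$, then
$\kappa_i\leq\kappa_i'\leq a_i\sigma_{i,i+1}(y')^2<a_i$. So Case~2 does not occur.
In Case~3 we get $y_{i+1}/y_i\leq y_{i+1}'/y_i'$, which gives \eqref{e:inv} for
$i+1$. Finally, \eqref{e:inv} for $i=q-1$ and \eqref{e:mono} imply
$R_{q-1}(y)\geq R_{q-1}(y')\geq0$. Hence the procedure succeeds.
\end{proof}

\subsection{Recursion over blocks}

We cut the road into $k$ blocks and determine them from left to right, losing a
constant factor in each block. Theorem~\ref{t:newton} then repairs the total loss
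in $O(k+\log b)$ steps.

\begin{proposition}[block recursion]\label{p:rec}
There is an absolute constant $C_0$ with the following property. If $k\geq2$ and
$d\geq0$ are integers and $q-p\leq k^d$, then an accurate subsolution of
$\Prob(p,q;u,v)$ can be computed with at most $(C_0\log b)^dk^{d+1}$ operations.
\end{proposition}

\begin{proof}
For $d=0$ there are no unknowns. Let $d\geq1$, and let $y^*$ be the solution.
Choose $p=p_0<\cdots<p_l=q$ with $l\leq k$ and $p_j-p_{j-1}\leq k^{d-1}$.
We construct subsolutions $y^0\leq\cdots\leq y^l$ such that
\begin{equation}\label{e:loss}
y_i^j\geq8^{-j}y_i^*\quad\text{for $p\leq i\leq p_j$.}
\end{equation}
Let $y^0$ equal $\lo$ on $I$. Suppose that $y^{j-1}$ is known. Write
$e:=p_{j-1}$, $r:=p_j$ and $u':=y_e^{j-1}$. Let $z$ be the solution of
$\Prob':=\Prob(e,q;u',v)$; it is used only in the analysis. By \eqref{e:mono} and
\eqref{e:loss}, the values $8^{1-j}y_i^*$, $e<i<q$, form a subsolution of
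$\Prob'$. Hence $z_i\geq8^{1-j}y_i^*$ for $e\leq i\leq q$.

It suffices to find a subsolution $\tilde z$ of $\Prob'$ with
\begin{equation}\label{e:goal}
\tilde z_i\geq z_i/8\quad\text{for $e<i\leq r$.}
\end{equation}
Indeed, let $y_i^j:=\max\{y_i^{j-1},\tilde z_i\}$ for $e<i<q$, and
$y_i^j:=y_i^{j-1}$ elsewhere. The residuals at $e<i<q$ are nonnegative by
Lemma~\ref{l:comp} applied to $\Prob'$. Those at $p<i\leq e$ have not decreased.
So $y^j$ is a subsolution, and it satisfies \eqref{e:loss}.

\emph{Case 1: $r=q$.} One recursive call for $\Prob'$ gives \eqref{e:goal}.

\emph{Case 2: $r<q$.} A \emph{trial} with value $\nu>0$ consists of two parts.
First compute recursively an accurate subsolution $\tilde z$ of
$\Prob(e,r;u',\nu)$. Then apply Lemma~\ref{l:shoot} to the values
$\tilde z_{r-1}$, $\nu$ and $v$. If a continuation is found, the trial
\emph{succeeds}. In that event $\tilde z$ has been extended to a subsolution of
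$\Prob'$, and so $\nu\leq z_r$.

Suppose that $\nu=\lambda z_r$ with $\lambda\leq1$. By \eqref{e:mono}, the values
$\lambda z_i$, $e<i<r$, form a subsolution of $\Prob(e,r;u',\nu)$. Thus
\begin{equation}\label{e:block}
\tilde z_i\geq(1-\ve)\lambda z_i\quad\text{for $e\leq i\leq r$.}
\end{equation}
We claim that the trial succeeds if $\lambda\leq\frac12$. To see this, extend
$\tilde z$ to a vector $z'$ by $z_i':=\lambda z_i$ for $r<i<q$ and $z_q':=v$.
By \eqref{e:mono}, $R_i(z')\geq0$ for $r<i<q$. By \eqref{e:block},
$\sigma_{r,r-1}(z')\geq(1-\ve)\sigma_{r,r-1}(z)$. Also
$\sigma_{r,r+1}(z')\geq\sigma_{r,r+1}(z)$. Therefore
\[
N_r(z')\geq N_r(z)-2\ve a_{r-1}\geq N_r(z)-\beta\rho_r.
\]
Since $R_r(z)=0$, we obtain
\[
R_r(z')\geq-\beta\rho_r+\frac{\mu_r}{z_r}+\frac{z_r}{2}
\geq-\beta\rho_r+\sqrt{2\mu_r}>0.
\]
So a continuation exists, and the claim follows from Lemma~\ref{l:shoot}.

Let $H$ be the least power of two with $H\geq2b+7$. Consider the values
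$\nu_h:=2^{h-1}\lo_r$ for $0\leq h\leq H$. By Lemma~\ref{l:bar}(ii),
$\nu_0<z_r/2$ and $\nu_H\geq2\rho_r>z_r$. So $\nu_0$ succeeds and $\nu_H$ fails.
Bisection on $h$ finds, in $O(\log b)$ trials, an index $h$ such that $\nu_h$
succeeds and $\nu_{h+1}$ fails. This does not require success to be monotone in
$h$. Each new trial value costs one multiplication, once the numbers
$2,2^2,2^4,\ldots,2^H$ have been computed by squaring. By the claim,
$\nu_{h+1}>z_r/2$, and so $\nu_h>z_r/4$. Now \eqref{e:block} for $\nu_h$ gives
\eqref{e:goal}.

We end with $y^l\geq2^{-3k}y^*$. By Theorem~\ref{t:newton}, a further
$6k+\lceil\log(b+4)\rceil$ Newton steps give an accurate subsolution.
The worst-case cost $W_d$ therefore satisfies $W_0=0$ and
\[
W_d\leq C_1k(\log b)\big(W_{d-1}+k^d\big)
\]
with an absolute constant $C_1\geq1$. By induction,
$W_d\leq(2C_1\log b)^dk^{d+1}$.
\end{proof}

\subsection{The proximity operator of the total area}

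The preceding results combine into our first main theorem.

\begin{theorem}[evaluation of $\prox_A$]\label{t:main}
Let $n\geq2$, $t_1<\cdots<t_n$, $x\in X$ and $p:=\prox_A(x)$. Let $\rho$ be as
in \eqref{e:rho}, and let $b\geq2$ be an integer. The following hold with
absolute constants.
\begin{enumerate}
\item[\rm(i)] A vector $\tilde p$ with $\|\tilde p-p\|\leq2^{-b}\|\rho\|$ is
obtained from $5b+13$ Newton steps for each of $c^+$ and $c^-$. This takes
$O(nb)$ operations.
\item[\rm(ii)] For every integer $d\geq1$, such a vector can also be computed
with at most
\[
n^{1+1/d}(C\log b)^d
\]
operations. In particular, with $L:=C\log b$, it can be computed with at most
$nL\exp\big(2\sqrt{\ln n\,\ln L}\big)$ operations.
\item[\rm(iii)] Let $K:=\max\{\rho_i/|p_i|\mid p_i\neq0\}$, or $K:=1$ if $p=0$.
A vector $\tilde p$ with $|\tilde p_i-p_i|\leq2^{-b}|p_i|$ for all $i$ can be
computed with $O\big(n(\log K+\log b)\big)$ operations, without knowledge of $K$.
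\end{enumerate}
\end{theorem}

\begin{proof}
Use \eqref{e:beta}, and let $\tilde y^\pm$ be accurate subsolutions of
$\Prob(0,n+1;1,1)$ for $c^\pm$. By Lemma~\ref{l:bar},
$\|\tilde y^\pm-Y(c^\pm)\|\leq(2\ve+\beta)\|\rho\|$. By \eqref{e:dec}, the vector
$\tilde p:=D(\tilde y^+-\tilde y^-)$ then satisfies
$\|\tilde p-p\|\leq3\beta\|\rho\|\leq2^{-b}\|\rho\|$.

(i): Start at $\lo$. Apply Lemma~\ref{l:bar}(ii) and Theorem~\ref{t:newton} with
$k=2b+6$ and $\ell=b+4$, and note that $\lceil\log(b+4)\rceil\leq b+1$.

(ii): Apply Proposition~\ref{p:rec} with the least integer $k$ such that
$k^d\geq n+1$. Then $2\leq k\leq2n^{1/d}$, so $k^{d+1}\leq4^dn^{1+1/d}$.
For the last bound, assume $C\geq2$ and take
$d=\big\lceil\sqrt{\ln n/\ln L}\,\big\rceil$.

(iii): The vectors $Y(c^\pm)$ have disjoint supports, so we may treat each of
them separately. Let $Y$ be one of them, and compute $I:=\supp Y$ by
Theorem~\ref{t:sign}. Prescribe the value $0$ outside $I$. By \eqref{e:stat}, $Y$
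solves this boundary problem for $\mu=0$, and it is a subsolution for every
$\mu\geq0$. Note that $K\geq1$ by \eqref{e:stat} and \eqref{e:cN}.

For $j=0,1,2,\ldots$, use \eqref{e:mu} with $\beta=2^{-2^j}$. Starting at $\lo$,
we reach in $O(2^j)$ Newton steps a subsolution $y$ with $y\geq y^*/2\geq Y/2$.
Stop at the first $j$ for which $y_i\geq2\beta\rho_i$ on $I$. This happens at the
latest when $\beta\leq1/(4K)$, hence after $O(1+\log K)$ steps in total. At that
point,
\[
c_i+N_i(y/2)=c_i+N_i(y)\geq y_i-\mu_i/y_i\geq\tfrac34y_i\qquad(i\in I).
\]
So $y/2$ is a subsolution for $\mu=0$, and $y/2\geq Y/4$. By
Theorem~\ref{t:newton}, another $4+\lceil\log b\rceil$ steps with $\mu=0$ finish
the computation.
\end{proof}

\section{The algebraic degree of the proximity operator}\label{s:galois}

We now show that for $n\geq3$ the iterations above cannot be replaced by a formula
in radicals. Galois theory was used for this purpose by Bajaj \cite{Bajaj} in the
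Fermat--Weber problem. Degrees of nearest point problems are studied in general
in \cite{DHOST}. Throughout this section the mesh is fixed but arbitrary, and
$m:=n-1$.

\subsection{A system of cubic equations}

Consider the open set
\begin{equation}
\Omega:=\{x\in X\mid(-1)^{i-1}x_i>\eta_i\text{ for all }i\}.
\end{equation}
The affine map $x\mapsto c:=Dx-\eta$ takes $\Omega$ onto $\RPP^n$. For
$x\in\Omega$, Theorem~\ref{t:sign} gives $y:=Y(c)\in\RPP^n$, and then
Proposition~\ref{p:dec} gives $\prox_A(x)=Dy$. Put $s_i:=y_i/(y_i+y_{i+1})$ for
$1\leq i\leq m$, and
\[
\phi_i(s):=a_{i-1}s_{i-1}^2+a_i(1-s_i)^2\qquad(1\leq i\leq n).
\]
By \eqref{e:stat}, $y=c+\phi(s)$. Hence $s$ solves
\begin{equation}\label{e:sys}
s_i\big(c_i+c_{i+1}+\phi_i(s)+\phi_{i+1}(s)\big)=c_i+\phi_i(s)
\qquad(1\leq i\leq m).
\end{equation}

\begin{example}\label{ex:two}
Let $n=2$ and $a_1=2$, so that $A=f$. With $s_1=(1+z)/2$, equation \eqref{e:sys}
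becomes $z^3+(1+x_1-x_2)z-(x_1+x_2)=0$. This is the cubic of
\cite[Section~5.2]{BKP}.
\end{example}

Let $T$ be the $m\times m$ tridiagonal matrix with diagonal entries $2$ and
neighbouring entries $1$. It is positive definite. For $\xi\in\CC^m$, write
$u_i:=a_i\xi_i^2$. Consider a family of $m$ equations in $\xi$ whose coefficients
are polynomials in some complex parameters. Call it \emph{standard} if the $i$th
equation has degree $3$ in $\xi$, with cubic part $\xi_i(Tu)_i$. The system
\eqref{e:sys}, with unknown $s$ and parameter $c\in\CC^n$, is standard.

If all the cubic parts vanish at $\xi$, then $\bar u^{\mathsf T}Tu=0$, and so
$\xi=0$. Thus a standard family has no solutions at infinity. Its solutions are
locally bounded in terms of the parameter. By B\'ezout's theorem there are exactly
$3^m$ of them, counted with multiplicity.

The parameters for which all solutions are simple form a Zariski open set $U$.
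If $U\neq\varnothing$, then loops in $U$ permute the solutions, and this defines
the \emph{monodromy group}. We use three classical facts; see \cite{Harris} for
the first, and \cite[Section~4.4]{Serre} for the last.
\begin{itemize}
\item The monodromy group does not change when $U$ is replaced by a nonempty
Zariski open subset. It is the Galois group of the solutions over the field of
complex rational functions of the parameters.
\item The fundamental group of the complement of an algebraic hypersurface in
$\CC^m$ is generated by conjugates of small loops around general points of its
components.
\item A transitive group of permutations of a finite set that is generated by
transpositions is the full symmetric group.
\end{itemize}

\subsection{A model system}

\begin{lemma}[monodromy of the model]\label{l:model}
The standard family
\begin{equation}\label{e:model}
\xi_i\big(g_i+(Tu)_i\big)=1\qquad(1\leq i\leq m),
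\end{equation}
with parameter $g\in\CC^m$, has $U\neq\varnothing$ and monodromy group $S_{3^m}$.
\end{lemma}

\begin{proof}
The solutions form the fibre over $g$ of the map
\[
\pi\colon(\CC\smallsetminus\{0\})^m\to\CC^m,\qquad\pi_i(\xi):=\xi_i^{-1}-(Tu)_i.
\]
This map is therefore proper, with finite fibres. Put
$\chi_i:=1/(2a_i\xi_i^3)$. Then $\xi_i^{-1}=2\chi_iu_i$, and
\begin{equation}\label{e:pi}
\pi(\xi)=(2\diag\chi-T)u,\qquad
\pi'(\xi)=-(T+\diag\chi)\diag(2a_i\xi_i).
\end{equation}

\emph{Step 1: the critical set.}
The polynomials $\Delta_m(\chi):=\det(T+\diag\chi)$ satisfy
$\Delta_m=(\chi_m+2)\Delta_{m-1}-\Delta_{m-2}$, with $\Delta_0=1$ and
$\Delta_{-1}=0$. Hence consecutive ones are coprime. So $\Delta_m$ has degree one
in $\chi_m$ and coprime coefficients, and it is irreducible. The map
$\xi\mapsto\chi$ is a finite unramified covering of $(\CC\smallsetminus\{0\})^m$.
It follows that the critical set $Z$ of $\pi$ is a hypersurface, and that
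$\det\pi'$ is a reduced equation for it. The image $\Sigma:=\pi(Z)$ is a
hypersurface in $\CC^m$, and $U=\CC^m\smallsetminus\Sigma$. The set $\pi^{-1}(U)$
is Zariski open in $\CC^m$, hence connected. So the monodromy group is transitive.

Call a zero $\chi$ of $\Delta_m$ \emph{good} if $2\diag\chi-T$ is invertible and
the kernel of $T+\diag\chi$ is spanned by one vector without zero entries. The
second condition says that the adjugate of $T+\diag\chi$ has no zero entry. So
goodness is a Zariski open condition. If $\lambda>0$ is the largest eigenvalue of
$T$, then $(-\lambda,\ldots,-\lambda)$ is good by the Perron--Frobenius theorem.
As $\Delta_m$ is irreducible, the zeros that are not good form a set of dimension
at most $m-2$.

Since $\pi$ has finite fibres, every $g\in\Sigma$ outside a set of dimension at
most $m-2$ therefore has the following properties. The hypersurface $\Sigma$ is
smooth at $g$. At each $\xi\in Z\cap\pi^{-1}(g)$, the vector $\chi$ is good, $Z$
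is smooth, and $\pi|_Z$ is a local isomorphism onto $\Sigma$. Fix such a point $g$.

\emph{Step 2: only one critical point lies over $g$.}
Let $\xi\in Z\cap\pi^{-1}(g)$. The range of $\pi'(\xi)$ has dimension $m-1$ and
contains the tangent space of $\Sigma$ at $g$. So it equals that space. By
\eqref{e:pi} and the symmetry of $T+\diag\chi$, the annihilator of this tangent
space is $\ker(T+\diag\chi)$. Thus $g$ determines, up to a scalar, a vector
$\omega$ spanning this kernel. Hence $g$ determines
$\chi_i=-(T\omega)_i/\omega_i$. It then determines $u=(2\diag\chi-T)^{-1}g$, and
finally $\xi_i=1/(2\chi_iu_i)$.

\emph{Step 3: that point is a simple fold.}
Choose local coordinates $w$ at $g$ with $\Sigma=\{w_1=0\}$. Let $z_1$ be a
reduced local equation of $Z$ at $\xi$, and let $z_j:=w_j\circ\pi$ for $j\geq2$.
These are local coordinates at $\xi$. The function $w_1\circ\pi$ vanishes on $Z$.
Its derivative with respect to $z_1$ is the Jacobian determinant, which is $z_1$
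times a unit. So $w_1\circ\pi$ is $z_1^2$ times a unit. All other points of the
fibre are regular by Step~2. Hence a small loop around $\Sigma$ at $g$ acts as a
transposition.

The monodromy group is thus transitive and generated by transpositions.
\end{proof}

\subsection{Degree and Galois group}

We can now prove the second main theorem.

\begin{theorem}[degree and Galois group of $\prox_A$]\label{t:galois}
Let $n\geq2$ and $t_1<\cdots<t_n$. On $\Omega$, every coordinate of $\prox_A$ is
an algebraic function of degree exactly $3^{n-1}$ over $\CC(x_1,\ldots,x_n)$.
Its minimal polynomial has Galois group $S_{3^{n-1}}$. Consequently, if $n\geq3$,
then no coordinate of $\prox_A$ is expressible by radicals on any nonempty open
subset of $\Omega$, even with arbitrary complex constants.
\end{theorem}

\begin{proof}
\emph{Step 1: the monodromy group of \eqref{e:sys}.}
For $g\in\CC^m$ and $h\in\CC\smallsetminus\{0\}$, substitute
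\[
s_i=(-1)^{i-1}\xi_i/h,\qquad c_1=h^{-3},\qquad c_{i+1}=h^{-2}g_i-c_i.
\]
Then $h^3c_i$ and $h^2\phi_i(s)$ are polynomials in $(\xi,g,h)$. At $h=0$ they
equal $(-1)^{i-1}$ and $u_{i-1}+u_i$, respectively, where $u_0:=u_n:=0$.
Multiplying the $i$th equation of \eqref{e:sys} by $(-1)^{i-1}h^3$ gives
\[
\xi_i\big(g_i+h^2\phi_i+h^2\phi_{i+1}\big)=(-1)^{i-1}\big(h^3c_i+h^3\phi_i\big).
\]
This is a standard family with parameter $(g,h)\in\CC^{m+1}$, and for $h=0$ it is
\eqref{e:model}. By Lemma~\ref{l:model}, its monodromy group is $S_{3^m}$. The
group is unchanged if we remove the hyperplane $h=0$. Loops that avoid this
hyperplane map to loops in the parameter $c$ and induce the same permutations.
Hence \eqref{e:sys} has generically simple solutions and monodromy group $S_{3^m}$.

\emph{Step 2: each coordinate separates the solutions.}
Fix $i$ and set
\begin{equation}\label{e:Q}
Q_i(c,\zeta):=\prod_{s}\big(\zeta-c_i-\phi_i(s)\big),
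\end{equation}
where $s$ runs through the solutions of \eqref{e:sys}. The coefficients of $Q_i$
are symmetric in the solutions. So they are rational functions of $c$ over
$\QQ(a_1,\ldots,a_m)$. Being locally bounded, they are polynomials. Moreover,
$Q_i(c,Y_i(c))=0$ on $\RPP^n$.

Suppose that two of the $3^m$ local branches $c_i+\phi_i(s(c))$ coincide
identically. As $S_{3^m}$ is doubly transitive, all of them coincide. Then $Y_i$
is a polynomial on $\RPP^n$. By \eqref{e:stat}, the polynomial $Y_i(c)-c_i$ is
bounded on this open cone, so it is constant. Now let $s\in\left]0,1\right[^m$ be
arbitrary. Choose $y\in\RPP^n$ with $y_j/(y_j+y_{j+1})=s_j$ for all $j$, and scale
it so that $c:=y-\phi(s)\in\RPP^n$. Then $\nabla\Phi_c(y)=0$, and so
$Y_i(c)-c_i=\phi_i(s)$. Thus $\phi_i$ is constant on $\left]0,1\right[^m$, which
is false.

The roots of $Q_i$ are therefore distinct, and the Galois group permutes them as
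$S_{3^m}$. In particular, $Q_i$ is irreducible over $\CC(c)=\CC(x)$. For $n\geq3$
we have $3^m\geq9$, so this group is not solvable. Hence no root of $Q_i$ lies in
a radical extension of $\CC(x)$.
\end{proof}

\subsection{A lower bound}

Consider algorithms that start from $t$, $x$, $b$ and a fixed finite set of
rational constants. Allow real cube roots as additional operations. For $n=2$, the
formula of \cite{BKP} then has constant cost for every $b$. One more station
changes this.

\begin{corollary}[the order $\log b$ is optimal]\label{c:lower}
Let $n\geq3$ and $t\in\QQ^n$. There is $x\in\QQ^n$ for which every such algorithm
needs at least $\gamma\log b$ operations to approximate $\prox_A(x)$ within
$2^{-b}\|\rho\|$, for some $\gamma>0$ and all large $b$. Thus, for fixed $n\geq3$,
Theorem~\ref{t:main}(ii) with $d=1$ has the optimal order in $b$.
\end{corollary}

\begin{proof}
The polynomial $Q_1$ in \eqref{e:Q} has rational coefficients and Galois group
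$S_{3^m}$ over $\QQ(c)$. By Hilbert's irreducibility theorem, the integer vectors
$c$ for which $Q_1(c,\cdot)$ is separable with this same group over $\QQ$ have
density one \cite[Sections~3.3 and~3.4]{Serre}. Pick one in $\RPP^n$, and set
$x:=D(c+\eta)$. Then $p_1:=Y_1(c)$ has degree $3^m$ and lies in no radical
extension of $\QQ$.

Let $\tilde p_1$ be computed with $W$ operations. It lies in a radical extension
of degree at most $3^W$. So $\zeta:=\tilde p_1-p_1$ is nonzero and has degree at
most $3^{W+m}$. We use the following properties of the absolute logarithmic height
$\operatorname{ht}$ \cite[Section~1.5]{BG}. The height of a sum, difference,
product or quotient of two numbers is at most the sum of their heights plus
$\ln2$. Taking a root does not increase the height. Finally, Liouville's
inequality states that $\ln|\zeta|\geq-\deg(\zeta)\operatorname{ht}(\zeta)$.

The first two properties give $\operatorname{ht}(\zeta)=O(2^W\log b)$, with a
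constant independent of $b$ and $W$. If $|\zeta|\leq2^{-b}\|\rho\|$, then
Liouville's inequality gives $b=O(6^W\log b)$. The assertion follows.
\end{proof}

\section{Conclusion}\label{s:end}

Our findings for the exact earthwork $A$ are as follows.
\begin{itemize}
\item The cubic of \cite{BKP} is the case $n=2$ of an irreducible equation of
degree $3^{n-1}$, and it is the only case solvable by radicals.
\item The sign pattern of $\prox_A$ has a closed form for every $n$.
\item The operator $\prox_A$ can be evaluated without splitting $A$ into odd and
even parts. For all meshes and inputs, $b$ bits cost $n^{1+o(1)}$ operations
whenever $\log b=n^{o(1)}$, for instance when $b$ is any fixed power of $n$.
\end{itemize}
We do not know whether $O(n\log b)$ operations always suffice, that is, whether
the term $\log K$ in Theorem~\ref{t:main}(iii) can be avoided when the error is
measured in norm. We have not studied rounding errors or carried out numerical
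experiments.

\end{document}
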